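# Vanishing Constraints in Truss Design with Bounded Areas: Sharp Limits on Approximate Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how nearly the vanishing stress constraints of truss topology design with a common upper bound on the areas can be satisfied in polynomial time. Let $N$ be the number of bars and $M$ the ratio of their total length to the shortest length. On any feasible instance, keeping every bar at full area respects the compliance bound and exceeds the stress limit by a factor of at most $(1+\sqrt M)/2$. We prove that, if the area and compliance bounds are enforced exactly, the factor $(1/2-\varepsilon)\sqrt M$ is NP-hard to achieve. Without a compliance bound, a statically determinate design achieves the factor $2N$, and we prove that $N^{1-\varepsilon}$ and $M^{1/3-\varepsilon}$ are NP-hard to achieve. The hardness results hold for every fixed $\varepsilon>0$ and for plane trusses with a single load, where sliding supports and crossing bars are allowed. They imply that finding a feasible point with non-negative areas of the usual relaxed sub-problems is NP-hard for an inverse polynomial relaxation parameter.

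**Keywords:** MPVC - truss topology design - relaxation methods - stress constraints - hardness of approximation

**AMS Subject Classification:** 90C30, 90C33, 90C60, 74P05

## 1 Introduction

We consider the truss topology design problem

$$
\begin{aligned}
\min_{a,u}\ &\sum_{i=1}^N l_ia_i\\
\text{s.t. }&K(a)u_\ell=f_\ell,\quad f_\ell^Tu_\ell\le c,\quad 0\le a_i\le 1,\\
&a_i(\sigma_{i\ell}^2-1)\le 0,\qquad i=1,\dots,N,\ \ \ell=1,\dots,L,
\end{aligned}
\tag{T}
$$

where $K(a)=\sum_i (a_i/l_i)\gamma_i\gamma_i^T$ and $\sigma_{i\ell}=\gamma_i^Tu_\ell/l_i$. Bar $i$ has length $l_i$, area $a_i$ and vector of direction cosines $\gamma_i$. The load $f_\ell$ produces the displacement $u_\ell$. Units are chosen so that Young's modulus, the stress limit and the area bound equal one, and $c=\infty$ is allowed.

Truss design is the application for which mathematical programs with vanishing constraints (MPVC) were introduced [1]. Problem (T) is the model on which Dussault, Haddou and Migot test their butterfly relaxation [6, Section 8.2].

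The convergence theorems for relaxation methods [6, 7, 8] start from stationary points of relaxed sub-problems and describe their limits under constraint qualifications. An SQP method with stronger stationarity properties is given in [2]. These results do not say how close to feasibility one can get in reasonable time. The question is not trivial for (T). The area bound prevents scaling a design up, and an overstressed bar may have to be deleted, which changes the stresses in the other bars.

With one load and neither area nor compliance bounds, the problem reduces to a linear program [5]. NP-hardness is known for discrete areas [16], and following the $\varepsilon$-relaxation of [3] need not lead to a global minimum [15]. The closest results that we know of concern networks. Line switching in linearized power networks is NP-hard, also to approximate within a constant factor [11], and for Braess's paradox one cannot improve on keeping all edges unless P = NP [14]. In those problems an edge is either kept or deleted, whereas in (T) its stiffness can also be varied continuously.

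The aim of this paper is to determine the smallest violation of the vanishing constraints that a polynomial-time method can guarantee. Put $M:=\sum_i l_i/\min_i l_i$, and measure the violation by the largest stress in a bar of positive area. Unless P = NP, the following holds on feasible instances.

- If all other constraints of (T), including the compliance bound, are enforced exactly, the best guarantee in terms of $M$ is $(1/2+o(1))\sqrt M$.
- Without a compliance bound, the best guarantee in terms of $N$ has exponent $1$. In terms of $M$, its exponent lies between $1/3$ and $1/2$. We do not close this last gap.

The upper bounds hold for any number of loads and use known ideas. Our contribution is the lower bounds. They hold for one load, in the plane, with sliding supports, crossing bars and polynomially bounded data.

Section 2 gives the definitions and Section 3 the upper bounds. In Section 4, we build a truss that can be unlocked only by solving a set cover problem. Sections 5 and 6 prove the lower bounds with and without a compliance bound. Section 7 draws the consequences for relaxation methods.

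## 2 Trusses: Definitions and Overload

A plane truss is given by nodes with rational coordinates and by bars joining pairs of nodes. Bars interact only at their endpoints, so they may cross or pass over other nodes. A node is *fixed*, *free* or *sliding*. A sliding node $x$ has one degree of freedom, its horizontal displacement $u_x$, with coordinate vector $e_x$. The elongation of bar $i$ is $\gamma_i^Tu$. The loads are rational and not all zero. We omit the index $\ell$ when $L=1$.

The force in bar $i$ is $p_{i\ell}:=a_i\sigma_{i\ell}$. The equation $K(a)u_\ell=f_\ell$ gives

$$
\sum_i p_{i\ell}\gamma_i=f_\ell,\qquad f_\ell^Tu_\ell=\sum_i l_ia_i\sigma_{i\ell}^2. \tag{1}
$$

**Definition 2.1.** *A pair $(a,u)$ is admissible if it satisfies all constraints of* (T) *except possibly the vanishing constraints. Its overload is*

$$\rho(a,u):=\max\{|\sigma_{i\ell}| : a_i>0\}.$$

*For $\delta>0$, we also put $\rho_\delta(a,u):=\max\{|\sigma_{i\ell}| : |p_{i\ell}|>\delta\}$, with $\max\emptyset=0$.*

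An admissible pair is feasible if and only if $\rho\le1$. Since $\rho_\delta\le\rho$, a lower bound on $\rho_\delta$ is the stronger statement: it survives when bars carrying negligible forces are ignored. When $c=\infty$, the number $1/\rho$ is a multiple of the loads that the design carries safely. Moreover, a design with areas at most $A$ and overload $B$ then rescales to an admissible one with overload $AB$.

We use two elementary facts. First, $0\le a_i\le1$ implies

$$
|p_{i\ell}|\le|\sigma_{i\ell}|,\qquad\text{and}\qquad p_{i\ell}>0\ \Longrightarrow\ \sigma_{i\ell}\ge p_{i\ell}. \tag{2}
$$

Second, call a set $S$ of bars *determinate* if the vectors $\gamma_i$, $i\in S$, are linearly independent.

**Lemma 2.1.** *Let $S$ be determinate and let $f_\ell=\sum_{i\in S}a_i\tau_{i\ell}\gamma_i$, where $a$ vanishes outside $S$. Then there are $u_\ell$ with $K(a)u_\ell=f_\ell$ and $\sigma_{i\ell}=\tau_{i\ell}$ for $i\in S$.*

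*Proof.* By linear independence, the system $\gamma_i^Tu_\ell=l_i\tau_{i\ell}$, $i\in S$, has a solution. □

## 3 Guarantees in Polynomial Time

Dropping the requirement that the forces come from a displacement gives the convex constraints

$$
\sum_i p_{i\ell}\gamma_i=f_\ell,\qquad |p_{i\ell}|\le a_i\le1,\qquad \sum_i l_ip_{i\ell}^2/a_i\le c, \tag{C}
$$

with $0/0=0$. By (1), every feasible point of (T) yields a solution of (C) with the same areas. It remains a solution when $a$ is replaced by $\mathbf 1=(1,\dots,1)$. Hence both propositions below apply with $a^0=\mathbf 1$ whenever (T) is feasible. Applied to a lightest solution of (C), they also control the weight.

**Proposition 3.1.** *Let $(a^0,p^0)$ satisfy* (C), *let $V=\sum_il_ia_i^0$, and put $a_i=\max\{a_i^0,\,V/\sum_jl_j\}$. Then $a$ has weight at most $2V$, and there is $u$ such that $(a,u)$ is admissible and*

$$\rho(a,u)\le\frac{1+\sqrt M}{2}.$$

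*Proof.* Fix a load and equip $\mathbb R^N$ with the inner product $\sum_il_ia_ix_iy_i$. The vector $\tau_i=p_i^0/a_i$ satisfies $|\tau_i|\le1$ and $\|\tau\|^2\le\min\{V,c\}$.

Let $\sigma$ be the orthogonal projection of $\tau$ onto the subspace of vectors of the form $(\gamma_i^Tu/l_i)_i$. The normal equations are $K(a)u=f$, and $f^Tu=\|\sigma\|^2\le c$. Reflection in a subspace is an isometry, so $\|2\sigma-\tau\|^2\le V$. Since $l_ia_i\ge V/M$, we get $|2\sigma_i-\tau_i|\le\sqrt M$. □

This is the truss version of the square-root bound on the congestion of electrical flows [4].

**Proposition 3.2.** *Let $c=\infty$, and let $a^0$ be a rational area vector for which* (C) *is solvable. One can compute in polynomial time a determinate set $S$ such that the restriction of $a^0$ to $S$ is part of an admissible pair with overload at most $2N$.*

*Proof.* We choose a basis among the vectors $a_i^0\gamma_i$ in which all of them have coordinates of modulus at most $2$, by the exchange method of [10]. Take rational $\lambda_i\in[l_i,4l_i/3]$ and consider the rational vectors $a_i^0l_i\gamma_i/\lambda_i$. Start from any basis, and exchange while some coordinate exceeds $3/2$ in modulus. Each exchange multiplies the volume of the basis by more than $3/2$, so there are polynomially many. Undoing the scaling gives the bound $2$.

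Each load is a combination of the $a_i^0\gamma_i$ with coefficients in $[-1,1]$. Its coordinates in the basis are therefore at most $2N$ in modulus, and Lemma 2.1 applies. □

## 4 A Combinatorial Lock

An instance of set cover consists of a finite set $\mathcal E$, a family of $q$ subsets whose union is $\mathcal E$, and an integer $1\le k\le q$. We call it *positive* if $k$ of the subsets cover $\mathcal E$, and *negative* otherwise. Deciding which case holds is NP-complete [9].

Form a graph with one vertex for each element, one for each subset, an *entry* $o$ and a *ground* $g$. Join each subset to $o$, to $g$ and to its elements. Give the vertices other than $g$ the weights

$$\omega_x=1\ \text{ for a subset},\qquad \omega_x=q+1\ \text{ for an element},\qquad \omega_o=-(q+1)|\mathcal E|-k.$$

Let $\nu\ge4$ be the maximum of the number of vertices, the number of edges and $\sum_x|\omega_x|$.

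**Lemma 4.1.** *There is a connected vertex set of total weight zero that contains $o$ and not $g$ if and only if the instance is positive.*

*Proof.* A set consisting of $o$, of $e'$ elements and of $q'$ subsets has weight $(q+1)(e'-|\mathcal E|)+q'-k$. As $|q'-k|\le q$, this vanishes exactly when $e'=|\mathcal E|$ and $q'=k$. Such a set is connected exactly when its subsets cover $\mathcal E$. □

The *lock* is this graph viewed as a truss. Its vertices are placed at $o+(-j,\,j^2/(2\nu))$, $j=0,1,\dots$. The ground is fixed and the other nodes are sliding. A bar $b=xy$ has length in $[1,2\nu]$, and $\gamma_b=\pm\kappa_b(e_x-e_y)$ with $1/2\le\kappa_b\le1$, where $e_g=0$.

A lock will be attached to the rest of a truss only at $o$. Equilibrium at its nodes then takes the form

$$
\sum_{b\text{ in the lock}}p_b\gamma_b=\Theta\,\omega+z\,e_o, \tag{3}
$$

where $\Theta>0$ is a parameter and $z$ collects the remaining horizontal forces at the entry.

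**Lemma 4.2.**

*(a) If the instance is positive, there is a set $F$ of bars such that $e_o$ and the $\gamma_b$, $b\in F$, are linearly independent, and* (3) *with $z=0$ has a solution supported on $F$ with $|p_b|\le2\nu\Theta$.*

*(b) Let the instance be negative, and let* (3) *hold with $|z|<\Theta/2$. If every bar of the lock satisfies $|\sigma_b|\le\rho$ or $|p_b|\le\Theta/(2\nu)$, then $|u_o|\le4\nu^2\rho$.*

*Proof.* (a) Take a spanning tree of the set given by Lemma 4.1, and join the remaining subsets to $g$. Call the resulting forest $F$. Adding an edge $og$ would give a spanning tree, which proves the independence.

Root the two trees at $o$ and $g$. Let each bar carry a horizontal force equal to $\Theta$ times the weight of the subtree below it. This solves (3) away from the roots, and also at $o$ because its tree has weight zero. The horizontal forces are at most $\nu\Theta$ in modulus, and $\kappa_b\ge1/2$.

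(b) Let $X$ be the set of vertices joined to $o$ by a path of bars with $|\sigma_b|\le\rho$. Suppose that $g\notin X$, and add the equations (3) over $X$. The bars inside $X$ cancel, and each bar leaving $X$ contributes at most $\Theta/(2\nu)$. Thus

$$\Big|\Theta\sum_{x\in X}\omega_x+z\Big|\le\Theta/2.$$

By Lemma 4.1 the sum is a non-zero integer, which is a contradiction. So $g\in X$. Along a path from $o$ to $g$ with $|\sigma_b|\le\rho$, the displacement changes by at most $l_b\rho/\kappa_b\le4\nu\rho$ on each of at most $\nu$ bars. □

So in the positive case the entry can move freely while the lock carries its load. In the negative case it behaves like a support.

## 5 The Threshold with a Compliance Bound

In the hardness results, all coordinates, loads and bounds are quotients of integers that are polynomially bounded in $\nu$, for fixed $\varepsilon$.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1/2)$. For plane instances of* (T) *with one load and a finite compliance bound, it is NP-hard to distinguish between the following cases, where $\delta=M^{-3}$.*

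*(i) The instance is feasible.*

*(ii) Every admissible pair satisfies $\rho_\delta>(1/2-\varepsilon)\sqrt M$.*

The truss consists of a short bar in parallel with a long one, as in the standard example of electrical congestion [4], and the short bar is anchored in a lock.

*Proof.* Let $n=\lceil2\nu/\varepsilon\rceil\ge4\nu$, and put

$$\alpha_0=\frac{2n^5}{n^{10}+1},\qquad \alpha_1=\frac{2n^4}{n^8+1},\qquad s=\frac{\alpha_1}{\alpha_0}\in[n-1,n],\qquad \Theta=n^{-3}.$$

Both $\sqrt{1-\alpha_0^2}$ and $\sqrt{1-\alpha_1^2}$ are rational. Take one lock and a further sliding node $A$. Bar $0$ joins $o$ to $A$ and has length $1$. Bar $1$ joins a fixed node to $A$ and has length $s^2$. Their slopes are chosen so that

$$\gamma_0=\alpha_0(e_A-e_o),\qquad\gamma_1=\alpha_1e_A.$$

Set $f=\gamma_0+\gamma_1+\Theta\omega$ and $c=s^2+2$. Equilibrium at $A$ and the definition of the stresses give

$$
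p_0+sp_1=1+s,\qquad s\sigma_1=\sigma_0+\alpha_0u_o, \tag{4}
$$

and (3) holds with $z=\alpha_0(p_0-1)$.

*Positive instance.* The set $F\cup\{0,1\}$ is determinate by Lemma 4.2(a). Give these bars area one, let $p_0=p_1=1$, and use the forces of that lemma on $F$. Lemma 2.1 yields a displacement with all stresses on these bars in $[-1,1]$. By (1), the compliance is at most $1+s^2+2\nu^2(2\nu\Theta)^2\le c$. Hence (T) is feasible.

*Negative instance.* Suppose that an admissible pair has $\rho_{n^{-4}}<s/2$. By (1) and $a_1\le1$ we have $s^2p_1^2\le c$, so $p_1\le1+s^{-2}$. Then (4) gives $p_0\ge1-1/s\ge1/2$. By (2),

$$1/2\le p_0\le\sigma_0<s/2.$$

It follows that $|z|\le n^{-4}<\Theta/2$. Also $n^{-4}\le\Theta/(2\nu)$, so Lemma 4.2(b) applies and gives $\alpha_0|u_o|\le4\nu^2n^{-4}\le1$. By (4) we have $p_1>0$, and therefore

$$1+s=p_0+sp_1\le\sigma_0+s\sigma_1\le2\sigma_0+1<s+1.$$

This contradiction shows that $\rho_{n^{-4}}\ge s/2$ for every admissible pair.

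Finally, $s^2+2\le M\le s^2+1+2\nu^2$. Thus $M^{-3}\le n^{-4}$ and $\sqrt M\le s+2\nu$. Since $\varepsilon s>\nu$, we obtain $(1/2-\varepsilon)\sqrt M<s/2$. □

Together with Proposition 3.1, this determines the threshold including its leading constant. The proof uses the compliance bound exactly. With a second load, that bound can be loosened.

**Remark 5.1.** Let $\kappa\ge8$ be an integer, give bar $1$ the length $\kappa s^2$, and add the load $f_2=\gamma_0+\Theta\omega$. Impose only the compliance bound $f_2^Tu_2\le2$. A positive instance is feasible, with $p_0=1$ and $p_1=0$ under $f_2$.

For a negative instance, allow this bound to be exceeded by the factor $\kappa/8$. Under $f_2$ we still have $|sp_1|\le1/2$, so $p_0\ge1/2$ and $a_0>0$. Suppose that $\rho<s/2$. Under the first load we get $|p_0|\le|\sigma_0|<s/2$, so $|z|<\Theta/2$ and $\alpha_0|u_o|\le1$ as before. Now $\kappa s\sigma_1=\sigma_0+\alpha_0u_o$, and again $1+s\le2|\sigma_0|+1$, a contradiction. Hence the overload $(1/2-\varepsilon)\sqrt{M/\kappa}$ is NP-hard to achieve in this variant.

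## 6 The Threshold without a Compliance Bound

When $c=\infty$, bar $0$ of the previous construction can simply be deleted. We need a truss in which deleting bars is necessary, but only leads to further deletions.

**Theorem 6.1.** *Fix $\varepsilon\in(0,1/3)$. For plane instances of* (T) *with one load and $c=\infty$, it is NP-hard to distinguish between the following cases, where $\delta=M^{-3}$.*

*(i) The instance is feasible.*

*(ii) Every admissible pair satisfies $\rho_\delta>\max\{N^{1-\varepsilon},M^{1/3-\varepsilon}\}$.*

The truss has $n$ parallel members that share a load, and a fixed number of long bars. If the first long bar is stretched, it imposes different elongations on the members, and only a small fraction of them can be kept. Too few then remain to relieve the second long bar. That bar is therefore stretched, which eliminates more members, and so on. The designer controls the amount of stretching through the areas, so the argument must work for all amounts at once.

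We need two lemmas. The first provides this uniformity, and is proved by the method of pessimistic estimators [13].

**Lemma 6.1.** *For each integer $m\ge1$ there is $C\ge1$ with the following property. Given $n\ge2$, one can compute in time polynomial in $n$ points $\xi_1,\dots,\xi_n\in\{1,\dots,n\}^m$ such that*

$$\#\{j : |y_0+y^T\xi_j|\le h\|y\|_\infty\}\le Ch$$

*for all $y_0\in\mathbb R$, $y\in\mathbb R^m\setminus\{0\}$ and $h\ge\log_2n$.*

*Proof.* Let $\mathcal A$ be the family of sets

$$A=\{\xi\in\{1,\dots,n\}^m : |v_0+v^T\xi|\le k\},$$

where $v\in n^{-1}\mathbb Z^m$, $\|v\|_\infty=1$, and $v_0,k$ are integers with $|v_0|\le(m+1)n$ and $0\le k\le n+m$. This family has polynomial size. Since some coordinate of $v$ is $\pm1$, the density $\mu_A$ of $A$ in the grid is at most $(2k+1)/n$. Put

$$\Phi_j=\sum_{A\in\mathcal A}2^{\#\{i\le j\,:\,\xi_i\in A\}}(1+\mu_A)^{-j}.$$

The average of $\Phi_{j+1}$ over all choices of $\xi_{j+1}$ equals $\Phi_j$. So we can choose the points one at a time with $\Phi_n\le\Phi_0=|\mathcal A|$. Then $A$ contains $\xi_j$ for at most $\log_2|\mathcal A|+2(2k+1)$ indices $j$.

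In the statement we may assume that $\|y\|_\infty=1$, that $h\le n$, and that the slab meets the grid, so that $|y_0|\le(m+1)n$. Rounding $y$ and $y_0$ shows that the grid points of the slab lie in a member of $\mathcal A$ with $k=\lceil h\rceil+m$. The claim follows. □

The second lemma builds a member that acts on several nodes in prescribed proportions. It is the funicular polygon of graphic statics [12].

**Lemma 6.2.** *For each integer $r\ge1$ there is $\eta_r>0$ with the following property. Let $Q_1,\dots,Q_r\in[-2,-1]\times[0,1]$ be sliding nodes, let $x\in[1,2]$, and let $0<\beta_k\le\eta_r$. One can add two fixed nodes, $r$ unloaded free nodes and $2r+1$ bars with lengths in $[1,r+5]$, so that the forces in equilibrium at the new free nodes are exactly the multiples of a vector $\theta$ with*

$$\sum_i\theta_i\gamma_i=\sum_{k=1}^r\beta_ke_{Q_k},\qquad \min_k\beta_k\le|\theta_i|\le1,\qquad\max_i|\theta_i|\ge\tfrac12.$$

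*The new nodes are within $O_r(\max_k\beta_k)$ of the points $(x,0),\dots,(x,r+1)$. Their coordinates are given by rational functions of the data that depend only on $r$.*

*Proof.* Start with $P_0=(x,0)$ and $T_0=(0,1/2)$. For $k=1,\dots,r+1$, let $P_k$ be the point of height $k$ on the line through $P_{k-1}$ with direction $T_{k-1}$. For $k\le r$, let $F_k$ be the multiple of $P_k-Q_k$ with horizontal component $-\beta_k$, and put $T_k=T_{k-1}+F_k$.

Fix $P_0$ and $P_{r+1}$, and add the bars $P_{k-1}P_k$ and $Q_kP_k$. Choose $\theta$ so that $\theta_i\gamma_i$ represents the forces $T_{k-1}$ at $P_k$ and $-T_{k-1}$ at $P_{k-1}$ for the first kind of bar, and $F_k$ at $P_k$ and $-F_k$ at $Q_k$ for the second. These forces cancel at the free nodes and leave the horizontal component $\beta_k$ at $Q_k$.

As $\beta\to0$, uniformly in the other data, $P_k=(x,k)+O_r(\max_j\beta_j)$, $T_k\to(0,1/2)$ and $F_k\to0$. Also $\|F_k\|\ge\beta_k$. This gives all the bounds for small $\eta_r$. Finally, $Q_kP_k$ and $P_kP_{k+1}$ are not parallel, so the force in $P_0P_1$ determines all the others. □

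We call this assembly a *chain*. We can now prove the theorem.

*Proof of Theorem 6.1.* Fix an integer $m\ge3/\varepsilon$. Let $C$ be as in Lemma 6.1, and put $r=m+2$ and $C'=(2r+1)(r+5)$. Let $R=R_0+2\nu^2$, where the integer $R_0$ is sufficiently large in terms of $m$. Set

$$n=R^{m+1},\qquad \bar\rho=n/R^2,\qquad\Theta=n^{-2},$$

and compute the points $\xi_j$ of Lemma 6.1.

*The truss.* Take sliding nodes $Q_t=(-1,t/m)$ for $t=0,\dots,m$. For $t\ge1$, join $Q_t$ to a fixed node on its left by a horizontal *long bar* of length $n^3$. Take $n$ copies of the lock, with entries $o_j=(-2,j/n)$ and weights $\omega^j$. For each $j$, apply Lemma 6.2 with $x=1+j/n$ to obtain a chain whose vector $\theta^j$ satisfies

$$
\sum_i\theta^j_i\gamma_i=b_j:=n^{-3}\Big(e_{Q_0}+\sum_{t=1}^mR^t\xi_{jt}\,e_{Q_t}+e_{o_j}\Big). \tag{5}
$$

The coefficients lie in $[n^{-3},1/(nR)]$, so the lemma applies and different chains have distinct nodes. The load is

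$$f=\sum_{j=1}^n(b_j+\Theta\omega^j)+\sum_{t=1}^me_{Q_t}.$$

The shortest bar has length one, and

$$N\le nR=R^{m+2},\qquad n^3\le M\le mn^3+n(C'+2\nu^2)\le R^{3m+4}.$$

Since $\bar\rho=R^{m-1}$ and $m\ge3/\varepsilon$, we have $\bar\rho\ge\max\{N^{1-\varepsilon},M^{1/3-\varepsilon}\}$. Also $M^{-3}\le n^{-4}$.

In any equilibrium, the forces in chain $j$ are $w_j\theta^j$ for some scalar $w_j$. Let $p_t$ be the force in long bar $t$. Equilibrium at the nodes $Q_t$ reads

$$
\sum_jw_j=n,\qquad p_t=1+n^{-3}R^t\sum_j(1-w_j)\xi_{jt}, \tag{6}
$$

and lock $j$ satisfies (3) with $z=n^{-3}(1-w_j)$.

*Positive instance.* Keep the chains, the long bars and the forest $F$ of each lock, all with area one. This set is determinate. Indeed, in an equilibrium with zero load, the independence in Lemma 4.2(a) makes every $w_j$ and every forest force vanish, and then $p_t=0$.

For the load $f$, take $w_j=1$, $p_t=1$ and the forces of Lemma 4.2(a). All forces lie in $[-1,1]$, so (T) is feasible by Lemma 2.1.

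*Negative instance.* Suppose that an admissible pair has $\rho_{n^{-4}}\le\bar\rho$. Let

$$J=\{j : |w_j|>1/n\}.$$

For $j\in J$, every bar of chain $j$ carries a force larger than $n^{-4}$ in modulus, so its stress is at most $\bar\rho$ in modulus. By (2), $|w_j|\le2\bar\rho$. This bound is trivial for $j\notin J$, and we have

$$
\sum_j|w_j|\le2\bar\rho\,|J|+1. \tag{7}
$$

Each lock has $|z|\le n^{-3}(2\bar\rho+1)<\Theta/2$, and $n^{-4}\le\Theta/(2\nu)$. Lemma 4.2(b) gives $|u_{o_j}|\le4\nu^2\bar\rho$.

Put $X_t=n^{-3}u_{Q_t}$. For $t\ge1$, this is the stress in long bar $t$. By (5), for $j\in J$ we have $|b_j^Tu|=|\sum_i\theta_i^jl_i\sigma_i|\le C'\bar\rho$. Hence

$$
\Big|X_0+\sum_{t=1}^mR^tX_t\,\xi_{jt}\Big|\le C'\bar\rho+4\nu^2\bar\rho\,n^{-3}\le n\qquad(j\in J). \tag{8}
$$

We claim that

$$
|J|\le 2Cn/R^t\qquad(t=0,\dots,m). \tag{9}
$$

This is clear for $t=0$. Assume it for $t-1$. By (6), (7) and $0\le\xi_{jt}\le n$,

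$$p_t\ge1-\frac{R^t}{n^2}\sum_j|w_j|\ge1-\frac{4C}{R}-\frac{R^t}{n^2}\ge\frac12.$$

By (2), $X_t\ge1/2$. So the vector $y=(RX_1,\dots,R^mX_m)$ has $\|y\|_\infty\ge R^t/2$. Apply Lemma 6.1 to (8) with $h=2n/R^t\ge2R\ge\log_2n$. This gives (9) for $t$.

For $t=m$ we obtain $|J|\le2CR$. Then (6) and (7) yield

$$n=\sum_jw_j\le 4Cn/R+1<n,$$

a contradiction. Hence every admissible pair has $\rho_{n^{-4}}>\bar\rho$. □

By Proposition 3.2, the exponent of $N$ is best possible. By the rescaling noted in Section 2, the theorem also rules out violating both the area bound and the stress limit, by factors whose product is at most $N^{1-\varepsilon}$.

**Remark 6.1.** The bounds in terms of $M$ do not require long bars. Divide each bar into equal collinear pieces with lengths in $[1,2]$, joined at unloaded free nodes. The pieces of a bar carry a common force $p$. If $p\ne0$, they act as one bar whose stress $\sigma$ is their mean stress and whose area is $p/\sigma\le1$. If $p=0$, they act as a deleted bar. So both cases of each theorem are preserved as far as $M$ is concerned, and now $N\le M\le2N$.

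**Remark 6.2.** The negative instances satisfy the convex constraints (C), since the load of a lock can be routed along any spanning tree. Fix one such set cover instance and let $R\to\infty$. This shows, with no complexity assumption, that the load allowed by plastic design can exceed the load carried by any elastic design by a factor $N^{1-\varepsilon}$.

## 7 Consequences for Relaxation Methods

For $t>0$, consider the following relaxations of the vanishing constraints:

$$
a_i(\sigma_i^2-1)\le t\quad\text{for all } i, \tag{R1}
$$

$$
\sigma_i^2\le1\ \text{ or }\ a_i\le2t\quad\text{for all } i. \tag{R2}
$$

The first is the relaxation of [8], which is of the same type as that of [3]. The second holds at every feasible point of the relaxation of [7], and of the butterfly relaxation of [6] with $t_2=t$. The butterfly relaxation also permits slightly negative areas, which our result does not cover.

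**Corollary 7.1.** *Let $t=M^{-8}$. For plane instances of* (T) *with one load and a finite compliance bound, it is NP-hard to distinguish feasible instances from instances in which no admissible pair satisfies* (R1) *or* (R2).

*Proof.* Use the instances of Theorem 5.1, in which $l_i\ge1$ and $c\le M$. In the negative case, $\rho_\delta\ge s/2>2$ for $\delta=M^{-3}$.

Under (R1), a bar with $|\sigma_i|>2$ has $|p_i|\le t|\sigma_i|/(\sigma_i^2-1)\le t\le\delta$. Under (R2), a bar with $|\sigma_i|>1$ has $p_i^2=a_i\cdot a_i\sigma_i^2\le2tc\le\delta^2$ by (1). In both cases $\rho_\delta\le2$, which is impossible. □

Thus, if the parameter is reduced geometrically, finding even a feasible point of the sub-problem with non-negative areas becomes NP-hard after $O(\log M)$ reductions.

## 8 Conclusion

For truss design with a common area bound, and unless P = NP, two elementary designs have essentially the best worst-case feasibility guarantees among polynomial-time methods. With an exact compliance bound, keeping all bars is optimal in terms of $M$, including the leading constant. Without a compliance bound, a well-conditioned determinate design attains the optimal exponent of $N$.

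Two questions remain open. The first is the exact exponent of $M$ without a compliance bound, which lies in $[1/3,1/2]$. The second concerns geometry. Our instances use sliding supports and nearly degenerate angles, and we do not know whether similar lower bounds hold for regular ground structures.

## References

[1] W. Achtziger and C. Kanzow. Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications. *Mathematical Programming*, 114:69–99, 2008.

[2] M. Benko and H. Gfrerer. An SQP method for mathematical programs with vanishing constraints with strong convergence properties. *Computational Optimization and Applications*, 67:361–399, 2017.

[3] G. D. Cheng and X. Guo. ε-relaxed approach in structural topology optimization. *Structural Optimization*, 13:258–266, 1997.

[4] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *Proceedings of STOC*, pages 273–282, 2011.

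[5] W. S. Dorn, R. E. Gomory, and H. J. Greenberg. Automatic design of optimal structures. *Journal de Mécanique*, 3:25–52, 1964.

[6] J.-P. Dussault, M. Haddou, and T. Migot. Mathematical programs with vanishing constraints: constraint qualifications, their applications and a new regularization method. Preprint, 2018.

[7] T. Hoheisel, C. Kanzow, and A. Schwartz. Mathematical programs with vanishing constraints: a new regularization approach with strong convergence properties. *Optimization*, 61:619–636, 2012.

[8] A. F. Izmailov and M. V. Solodov. Mathematical programs with vanishing constraints: optimality conditions, sensitivity, and a relaxation method. *Journal of Optimization Theory and Applications*, 142:501–532, 2009.

[9] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[10] D. E. Knuth. Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra*, 17:1–4, 1985.

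[11] K. Lehmann, A. Grastien, and P. Van Hentenryck. The complexity of DC-switching problems. arXiv:1411.4369, 2014.

[12] M. Lévy. *La statique graphique et ses applications aux constructions*. Gauthier-Villars, 1874.

[13] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37:130–143, 1988.

[14] T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *Journal of Computer and System Sciences*, 72:922–953, 2006.

[15] M. Stolpe and K. Svanberg. On the trajectories of the epsilon-relaxation approach for stress-constrained truss topology optimization. *Structural and Multidisciplinary Optimization*, 21:140–151, 2001.

[16] D. F. Yates, A. B. Templeman, and T. B. Boffey. The complexity of procedures for determining minimum weight trusses with discrete member sizes. *International Journal of Solids and Structures*, 18:487–495, 1982.
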